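# The Price of Lipschitz Finite Differences in Discrete Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton proposal replaces gradients by finite differences. Under a Lipschitz-type assumption with constant $L$, its Metropolis-adjusted version, MANA, is known to lose at most a factor $e^{O(Ld)}$ in spectral gap against an ideal locally-balanced sampler on $\{0,1\}^d$. We determine how far this exponent can be lowered when $L\le1/2$. If the finite difference is $L$-Lipschitz, the worst-case number of energy evaluations needed for sampling is $e^{\Theta(L^4d)}$, up to polynomial factors. If only the first-order Newton remainder is bounded, it is $e^{\Theta(L^2d)}$. The lower bounds hold for all algorithms. The relaxation times of Gibbs sampling, and of MANA with stepsize $1/(2\log d)$, match them up to constants in the exponent. In contrast, for $L\le1/4$ and any fixed stepsize, MANA can lose a factor $e^{\Omega(Ld)}$. For quadratic energies with $L$-Lipschitz finite differences, the worst-case exponent of Gibbs sampling is $d\,e^{-\Theta(1/L^2)}$.

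## 1 INTRODUCTION

Informed proposals use local information about a target to guide a Markov chain. The locally-balanced proposal (Zanella, 2020) is a natural choice, but normalizing it over all of $\{0,1\}^d$ is intractable. Xiang et al. (2023) approximate it by a first-order Newton series. The result factorizes over coordinates and needs only evaluations of the energy.

Their Theorem 2 bounds the cost of this approximation. When the finite difference is Lipschitz-like with constant $L$, MANA keeps at least a fraction $e^{-Ld/2}$ of the ideal spectral gap. The authors note that this bound may be loose in high dimension. It is also relative, so it does not say how fast either chain is. We therefore ask what the best possible guarantee is under such an assumption, for the Newton proposal and for any other method.

We answer this question up to constants in the exponent (Table 1). Our contributions are the following.

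- We construct targets with $L$-Lipschitz finite differences on which every algorithm needs $e^{\Omega(L^4d)}$ queries. This holds even if one query returns all differences up to order proportional to $L^2d$.
- We prove that Gibbs sampling mixes in $O(d\log d)\,e^{L^4d/64}$ steps on every target with $L$-Lipschitz finite differences. Under the weaker remainder bound used in the proof of Xiang et al., we find the optimal exponent to be of order $L^2d$.
- We show that MANA attains both exponents at stepsize $1/(2\log d)$, with no bound on the size of the differences. At a fixed stepsize, the order $Ld$ in the original comparison cannot be improved.
- We find the worst-case exponent of Gibbs sampling for second-order modular targets. It is linear in $d$ for every fixed $L$.

**Table 1:** Worst-case cost for $L\le1/2$, up to factors polynomial in $d$.

| Assumption | Cost | Order of the largest $L$ with polynomial cost | Lower bound applies to |
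|---|---|---|---|
| Bounded Newton remainder | $\exp\Theta(L^2d)$ | $(\log d/d)^{1/2}$ | all algorithms |
| Lipschitz finite difference | $\exp\Theta(L^4d)$ | $(\log d/d)^{1/4}$ | all algorithms |
| The same, quadratic energy | $\exp(d\,e^{-\Theta(1/L^2)})$ | $(\log d)^{-1/2}$ | Gibbs sampling |

## 2 RELATED WORK

**Informed Proposals.** The comparison theorem of Xiang et al. (2023) adapts arguments of Zanella (2020) and Grathwohl et al. (2021). The factorized form of their proposal comes from Zhang et al. (2022). Gissler et al. (2026) prove contraction for samplers of this type under Dobrushin-type conditions.

**Mixing for General Binary Energies.** Gotovos et al. (2015) bound the mixing time of Gibbs sampling exponentially in the distance from modularity. On our classes this gives $e^{O(Ld)}$, the best general bound we know of. Rebeschini and Karbasi (2015) prove fast mixing from entrywise bounds on the discrete Hessian. Anari et al. (2024) need only a small Hessian operator norm. That condition covers all targets with $L$-Lipschitz finite differences only when $L\lesssim d^{-1/2}$. We obtain $O(d\log d)$ mixing up to $L\lesssim d^{-1/4}$. We also show that their Hessian condition cannot be replaced by a Lipschitz condition checked on pairs of vertices.

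**Lower Bounds.** Hiding mass in a region that queries miss is a standard device in continuous sampling (Ge et al., 2018; He and Zhang, 2025), and we use it on the cube. Our fixed-stepsize example uses a state that rejects almost every proposal, as Lee et al. (2021) do for MALA. Our quadratic example uses the multiscale vectors that separate discrepancy from operator norm (Bollobás and Nikiforov, 2004; Bilu and Linial, 2006).

**Proof Techniques.** Our upper bounds adapt coupling by change of measure (Arnaudon et al., 2006), recursive bisection (see Martinelli, 1999), the Lyapunov approach to Poincaré inequalities (Bakry et al., 2008), and Kashin–Tzafriri column selection (see Tropp, 2009).

## 3 PRELIMINARY

The target is $\pi(x)\propto e^{U(x)}$ on $\{0,1\}^d$. Throughout, $d\ge2$, $0<L\le1/2$, and $c,C$ denote positive absolute constants. We write $|x-y|=\|x-y\|_2^2$ for Hamming distance and $x^S$ for $x$ with the coordinates in $S$ flipped.

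**Finite Difference.** Let $\Delta_i(x)=U(x;x_i=1)-U(x;x_i=0)$, which does not depend on $x_i$. The vector $\Delta(x)$ is the gradient of the multilinear extension of $U$. The gain from flipping coordinate $i$ and the Newton remainder are
$$a_i(x)=(1-2x_i)\Delta_i(x),\qquad R(x,y)=U(y)-U(x)-\Delta(x)^\top(y-x).$$

**Smoothness Classes.** We consider two classes of energies, each defined by an inequality for all vertices $x,y$:
$$\mathcal G(L):\ \|\Delta(x)-\Delta(y)\|_2\le L\|x-y\|_2,\qquad \mathcal R(L):\ |R(x,y)|\le \tfrac L2\|x-y\|_2^2 .$$
The first is Lipschitz continuity of the finite difference. The second is the analogue used in the proof of Xiang et al. (2023). Both are preserved when some coordinates are fixed.

Let $\xi_t$ take each coordinate independently from $y$ with probability $t$, and from $x$ otherwise. Integrating the multilinear extension along a segment gives
$$R(x,y)=\int_0^1(y-x)^\top\,\mathbb E[\Delta(\xi_t)-\Delta(x)]\,dt. \tag{1}$$
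By Cauchy–Schwarz, $\mathcal G(L)\subseteq\mathcal R(4L/3)$.

**Samplers.** For a stepsize $\alpha$, put $\delta=e^{-1/(2\alpha)}$. The Newton proposal is
$$q(x^S\mid x)=\frac{\prod_{i\in S}w_i(x)}{Z(x)},\qquad w_i(x)=\delta e^{a_i(x)/2},\qquad Z(x)=\prod_i(1+w_i(x)).$$
Its Metropolis–Hastings kernel $P_\alpha$ is MANA. The ideal sampler $Q_\alpha$ is the Metropolis–Hastings kernel of $q_0(y\mid x)\propto e^{U(y)/2}\delta^{|x-y|}$. Xiang et al. prove
$$\operatorname{Gap}(P_\alpha)\ge e^{-Ld/2}\operatorname{Gap}(Q_\alpha)\qquad\text{for }U\in\mathcal R(L). \tag{2}$$
The Gibbs sampler $P_G$ resamples one uniformly chosen coordinate.

**Spectral Gap.** For a reversible kernel $P$, we have $\operatorname{Gap}(P)=\inf_f\mathcal E_P(f)/\operatorname{Var}_\pi f$, where
$$\mathcal E_P(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2.$$
Testing with the indicator of a set $F$ gives, for the stationary chain,
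$$\operatorname{Gap}(P)\le \Pr(X_1\notin F\mid X_0\in F)/\pi(F^c). \tag{3}$$
The Poincaré constant $C_\pi=1/(d\operatorname{Gap}(P_G))\ge1$ is the best constant in
$$\operatorname{Var}_\pi f\le C_\pi\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i}).$$

## 4 HARD TARGETS VIA A HIDDEN PLATEAU

### 4.1 Where the Exponents Come From

A heuristic explains the scaling. In $\mathcal G(L)$, changing a fraction $\varepsilon$ of the coordinates can shift every finite difference by $L\sqrt\varepsilon$. A bias of size $\varepsilon$ can then gain energy of order $L\varepsilon^{3/2}d$, at an entropy cost of order $\varepsilon^2d$. The two balance at $\varepsilon\approx L^2$, where both are of order $L^4d$. In $\mathcal R(L)$ the shift can be of order $L$ at any distance, so the balance occurs at $\varepsilon\approx L$.

From now on, $\mathcal C$ denotes either class, with parameters
$$(\Lambda,\lambda)=\Big(L^4d,\ \frac{L^2}{400000}\Big)\ \text{ for }\mathcal G(L),\qquad(\Lambda,\lambda)=\Big(L^2d,\ \frac L{1000}\Big)\ \text{ for }\mathcal R(L).$$
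In both cases $K=\lambda^2d$ is an absolute constant times $\Lambda$.

### 4.2 The Construction

Let $\psi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\psi'(u)=4\min(u,1-u)$ in between. For a hidden vertex $s$, define
$$m_s(x)=\frac d2-|x-s|,\qquad U_s(x)=220K\,\psi\Big(\frac{m_s(x)}{\lambda d}-9\Big). \tag{4}$$
Appendix A shows that $U_s\in\mathcal C$. For large $K$, the energy vanishes on almost all vertices, while almost all the probability lies on the remaining ones.

## 5 THEORETICAL ANALYSIS

We first give the lower bound and the matching upper bounds. We then return to inequality (2) and to quadratic targets. All proofs are in the appendix.

### 5.1 A Lower Bound for All Samplers

A *wide query* at $x$ returns $U$ on the whole Hamming ball of radius $\lambda d$ around $x$. It therefore determines the Newton series at $x$ up to order $\lfloor\lambda d\rfloor$.

**Theorem 1.** Assume $K\ge100$.

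1. Suppose a randomized algorithm makes at most $N$ wide queries and, for every $U\in\mathcal C$, outputs a sample within total variation distance $1/2$ of $\pi$. Then $N+1\ge\frac25e^{128K}$.
2. Suppose an algorithm, given the current state and at most $N$ wide queries, simulates one step of a $\pi$-reversible kernel $P^U$ for every $U\in\mathcal C$. Then some $U\in\mathcal C$ satisfies
$$\operatorname{Gap}(P^U)\le3(N+1)e^{-128K}\qquad\text{and}\qquad\operatorname{Gap}(Q_\alpha)\ge e^{-111K}\ \text{ for all }\alpha\ge\frac1{2\lambda^2}.$$

Thus no sampler with $e^{o(\Lambda)}$ queries per step can satisfy (2) for all $\alpha$ with a factor $e^{-o(\Lambda)}$.

### 5.2 Matching Upper Bounds

**Theorem 2.**

1. If $U\in\mathcal G(L)$, Gibbs sampling mixes from any start in at most $Cd\log d\cdot e^{L^4d/64}$ steps, and $C_\pi\le30\log d\cdot e^{L^4d/64}$.
2. If $U\in\mathcal R(L)$, then $C_\pi\le\exp\big(8L^2d+18(L^2d)^{1/4}\big)$. This part holds for all $L\le1$.

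**Corollary.** Let $N^*$ be the least number of energy evaluations that suffices to sample every target in $\mathcal C$ within total variation distance $1/4$. Then
$$c\,e^{c\Lambda}-1\le N^*\le Cd^2e^{C\Lambda}.$$

MANA does not inherit these bounds through single-coordinate moves alone. When many gains $a_i(x)$ are large, it almost never proposes a single flip. We show that it nevertheless leaves such states quickly enough.

**Theorem 3.** For $\alpha^*=1/(2\log d)$ and every $U\in\mathcal C$,
$$\operatorname{Gap}(P_{\alpha^*})\ge c\,(d\log d)^{-4}e^{-C\Lambda}.$$

**Remark.** Every spectral gap is at most $2$. So MANA at stepsize $\alpha^*$ loses at most $\operatorname{poly}(d)\,e^{C\Lambda}$ against the ideal sampler at any stepsize. By Theorem 1, the order of this exponent is optimal.

### 5.3 Sharpness of the Comparison at a Fixed Stepsize

**Theorem 4.** Let $\alpha>0$ and $p=\delta/(1+\delta)$. If $L\le1/4$ and $pd\ge4$, some $U\in\mathcal G(L)\cap\mathcal R(L)$ satisfies
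$$\operatorname{Gap}(P_\alpha)\le\frac{32}p\exp\Big(-\frac{p^{3/2}Ld}{24}\Big)\operatorname{Gap}(Q_\alpha).$$

The order $Ld$ in (2) is therefore correct at each fixed stepsize. Reaching the exponent $\Lambda$ with MANA requires a smaller stepsize.

### 5.4 Second-Order Modular Targets

Let $\mathcal Q(L)$ consist of the energies $\frac12x^\top Ax+b^\top x$ in $\mathcal G(L)$, with $A$ symmetric and zero on the diagonal. These can be learned from $O(d^2)$ evaluations, so we study relaxation time instead of queries.

**Theorem 5.**
$$c\exp\big(d\,e^{-C/L^2}\big)\le\sup_{U\in\mathcal Q(L)}\frac1{\operatorname{Gap}(P_G)}\le Cd\exp\big(Cd\,e^{-c/L^2}\big).$$

## 6 CONCLUSION

For binary targets with Lipschitz finite differences, the optimal sampling exponent has order $L^4d$. Under a remainder bound alone it has order $L^2d$. The Newton proposal attains both at a small stepsize, and higher-order differences do not improve the order. We have not matched the constants in the exponents or optimized the polynomial factors. The separation from the ideal sampler in Theorem 1 is proved only for large $\alpha$, and categorical variables are not treated.

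## A Auxiliary Lemmas

We use the inequality of Bretagnolle and Huber (1979):
$$\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}\le1-\tfrac12e^{-\mathrm{KL}}. \tag{5}$$
We also use the fact that every nontrivial eigenvalue of a Markov kernel is at most the largest total variation distance between two of its rows.

**Lemma 1.** Let $U(x)=\varphi(|x-s|)$ with $\varphi\in C^1[0,d]$. If $|\varphi'(t)-\varphi'(t')|\le L\sqrt{|t-t'|/d}$ for all $t,t'$, then $U\in\mathcal G(L)$. If $-L/2\le\varphi'\le0$, then $U\in\mathcal R(L)$.

*Proof.* With $k_i(x)=\sum_{j\ne i}|x_j-s_j|$, we have
$$\Delta_i(x)=(1-2s_i)\int_0^1\varphi'(k_i(x)+u)\,du.$$
In the first case $|\Delta_i(x)-\Delta_i(y)|\le L\sqrt{|x-y|/d}$, and we sum the squares. In the second case $|\Delta_i(x)-\Delta_i(y)|\le L/2$, and we apply (1). ∎

For the construction (4), note that $0\le\psi'\le2$ and
$$|\psi'(u)-\psi'(v)|\le\min(2,4|u-v|)\le\sqrt{8|u-v|}.$$
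Its profile therefore satisfies $-440\lambda\le\varphi'\le0$ and $|\varphi'(t)-\varphi'(t')|\le220\sqrt{8\lambda}\sqrt{|t-t'|/d}$. Hence $U_s\in\mathcal C$ for both choices of $\lambda$.

**Lemma 2.** If $U\in\mathcal R(L)$ and $g=\Delta(y)-\Delta(x)$, then $\sum_i(|g_i|-L)_+\le2L|x-y|$.

*Proof.* We have $g^\top(z-y)=R(x,z)-R(x,y)-R(y,z)$. Taking $z=y^S$ gives
$$\Big|\sum_{i\in S}(1-2y_i)g_i\Big|\le L(|x-y|+|S|).$$
Apply this to the two sets $S_\pm=\{i:\pm(1-2y_i)g_i>L\}$ and add. ∎

**Lemma 3.** Partition the coordinates into $I$ and $J$. Consider the kernel on $X_J$ that resamples $X_I$ given $X_J$, and then $X_J$ given $X_I$. If the KL divergence between any two of its rows is at most $u$, then
$$\operatorname{Var}_\pi f\le e^{u+2u^{1/4}}\big(\mathbb E\operatorname{Var}(f\mid X_I)+\mathbb E\operatorname{Var}(f\mid X_J)\big).$$

*Proof.* Let $\Pi_I,\Pi_J$ be the two conditional expectations, acting on mean-zero functions, and let $\rho=\|\Pi_I\Pi_J\|$. The kernel has second eigenvalue $\rho^2$, so (5) gives $\rho^4\le1-e^{-u}\le u$. Two orthogonal projections satisfy $\|\Pi_I+\Pi_J\|\le1+\rho$, so the sum in parentheses is at least $(1-\rho)\operatorname{Var}_\pi f$. Finally,
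$$\frac1{1-\rho}=\frac{(1+\rho)(1+\rho^2)}{1-\rho^4}\le e^{2\rho+u}.\qquad∎$$

## B Proof of Theorem 1

Let $\pi_s\propto e^{U_s}$, $H=220K$, and $F_s=\{m_s\le9\lambda d\}$. The energy vanishes on $F_s$.

### B.1 Mass of the Plateau

Put $u=10\lambda+d^{-1/2}$. Then $u\le0.1$ and $u\sqrt d\le10.1\sqrt K$. Let $\nu$ be the product law under which each coordinate agrees with $s$ with probability $\frac12+u$. By Chebyshev's inequality, $|m_s-ud|\le\sqrt d$ with $\nu$-probability at least $3/4$. On this event $m_s\ge10\lambda d$, and
$$\log(2^d\nu(x))=\frac d2\log(1-4u^2)+m_s(x)\log\frac{1+2u}{1-2u}\le2.1u^2d+4.1u\sqrt d\le219K.$$
So $U_s=H$ on at least a fraction $\frac34e^{-219K}$ of the cube. Consequently $\pi_s(F_s)\le\frac43e^{-K}\le\frac1{10}$.

### B.2 Queries Miss the Plateau

Draw $s$ uniformly. For fixed $x$, Hoeffding's inequality gives $\Pr(m_s(x)>8\lambda d)\le e^{-128K}$. If $m_s(x)\le8\lambda d$, a wide query at $x$ returns only zeros.

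Run the algorithm on $U\equiv0$ and on $U_s$ with the same randomness. The first run is independent of $s$. The runs agree unless the first one queries a point with $m_s>8\lambda d$. A union bound over its queries and its output gives
$$\Pr(\text{output on }U_s\text{ lies outside }F_s)\le(N+1)e^{-128K}. \tag{6}$$
An accurate sampler makes the left side at least $\frac9{10}-\frac12$. This proves part 1.

For part 2, apply (6) to one step from a uniform state, and fix an $s$ for which the bound holds. The set $F_s$ contains at least half of the cube, and $\pi_s$ is constant on it. By (3),
$$\operatorname{Gap}(P^{U_s})\le\tfrac{20}9(N+1)e^{-128K}.$$

### B.3 The Ideal Sampler

Since $0\le U_s\le H$,
$$q_0(y\mid x)\ge\delta^d\frac{e^{U_s(y)/2}}{\sum_ze^{U_s(z)/2}}\ge\delta^de^{-H/2}\pi_s(y).$$
Hence $\pi_s(x)Q_\alpha(x,y)\ge\delta^de^{-H/2}\pi_s(x)\pi_s(y)$. It follows that $\operatorname{Gap}(Q_\alpha)\ge e^{-d/(2\alpha)-110K}\ge e^{-111K}$. ∎

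## C Proof of Theorem 2

A Gibbs update sets coordinate $i$ to $1$ with probability $\sigma(\Delta_i(x))$, where $\sigma$ is the logistic function. Since $\sigma'\le1/4$,
$$|\sigma(a)-\sigma(b)|\le\frac{|a-b|}4,\qquad \mathrm{KL}\big(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b))\big)\le\frac{(a-b)^2}8.$$
In the *standard coupling*, two chains update the same coordinate using the same uniform random number.

### C.1 Lipschitz Finite Differences

**Contraction to distance $O(1+L^2d)$.** Under the standard coupling, the distance $k_t$ satisfies
$$\mathbb E[k_{t+1}\mid k_t]\le\Big(1-\frac1d\Big)k_t+\frac{L\sqrt{dk_t}}{4d}\le\Big(1-\frac1{2d}\Big)k_t+\frac{L^2}{32}.$$
After $T_1=\lceil2d\log d\rceil$ steps, $\mathbb Ek_{T_1}\le1+L^2d/16$.

**Coalescence by change of measure.** Fix starting states $x,y$ and let $T_2=\lceil d\log(2d)\rceil$. Given the sequence $\omega$ of $T_2$ updated coordinates, let $D(\omega)$ be the KL divergence between the laws of the bits written by the chains started at $x$ and at $y$.

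Let $X_t$ be the chain from $x$, and let $Y_t$ result from writing the same bits into $y$. Then $\mathbb E|X_t-Y_t|=(1-1/d)^t|x-y|$. The chain rule gives
$$\mathbb ED(\omega)\le\sum_{t<T_2}\frac1{8d}\,\mathbb E\|\Delta(X_t)-\Delta(Y_t)\|_2^2\le\frac{L^2|x-y|}8.$$
With probability at least $1/2$, the sequence $\omega$ contains every coordinate. On this event the final state is the same function of the written bits for both chains. By (5), and Jensen's inequality conditional on this event,
$$1-\mathrm{TV}\big(P_G^{T_2}(x,\cdot),P_G^{T_2}(y,\cdot)\big)\ge\tfrac14e^{-L^2|x-y|/4}.$$

**Conclusion.** Let $T=T_1+T_2\le6d\log d$. Combining the two phases with Jensen's inequality, any two rows of $P_G^T$ are within total variation distance $1-\beta$, where $\beta=\frac15e^{-L^4d/64}$. So the distance to $\pi$ after $jT$ steps is at most $(1-\beta)^j$, and $\operatorname{Gap}(P_G)\ge\beta/T$. This proves part 1.

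### C.2 Bounded Remainder

Let $U\in\mathcal R(L)$ in dimension $m$, with $L\le1$, and partition the coordinates into $I$ and $J$. Write $\pi^z$ for the law of $X_J$ given $X_I=z$.

**Transport bound.** Apply the standard coupling to the Gibbs samplers of $\pi^z$ and $\pi^{z'}$. Let $(X,Y)$ have a stationary law of the coupled chain, and put $\bar k=\mathbb E|X-Y|$. Stationarity and Lemma 2 give
$$\bar k\le\frac14\sum_{i\in J}\mathbb E|\Delta_i(z,X)-\Delta_i(z',Y)|\le\frac14\big(L|J|+2L(|I|+\bar k)\big).$$
Hence $\bar k\le Lm$. The same bound holds with $I$ and $J$ exchanged.

**Divergence bound.** For disjoint sets $S,S'$, we have
$$U(x^{S\cup S'})-U(x^S)-U(x^{S'})+U(x)=R(x,x^{S\cup S'})-R(x,x^S)-R(x,x^{S'}),$$
which is at most $L(|S|+|S'|)$ in absolute value. With $W=U(z,\cdot)-U(z',\cdot)$, this yields
$$\mathrm{KL}(\pi^z\|\pi^{z'})+\mathrm{KL}(\pi^{z'}\|\pi^z)=\mathbb E[W(X)-W(Y)]\le L(|z-z'|+Lm).$$
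Given two values of $X_J$, the transport bound couples the resampled values $z,z'$ of $X_I$ so that $\mathbb E|z-z'|\le Lm$. By joint convexity of KL, Lemma 3 applies with $u=2L^2m$.

**Recursion.** Let $\Gamma(m)$ be the supremum of $C_\pi$ over $\mathcal R(L)$ in dimensions at most $m$. Then $\Gamma(1)=1$. Splitting the coordinates in half gives
$$\Gamma(m)\le\exp\big(2L^2m+2(2L^2m)^{1/4}\big)\,\Gamma(\lceil m/2\rceil).$$
While the dimension exceeds $1$, after $j$ halvings it is at most $2^{1-j}d$. Summing the two geometric series proves part 2. ∎

### C.3 Proof of the Corollary

The lower bound follows from Theorem 1 when $K\ge100$, and is trivial otherwise for small $c$. For $\mathcal G(L)$, the upper bound follows from part 1, since a Gibbs step takes two evaluations.

For $\mathcal R(L)$, start from the product law proportional to $e^{\Delta(0)^\top x}$. Its density with respect to $\pi$ is at most $e^{Ld}$. Since $P_G$ is positive semidefinite, $O(d^2C_\pi)$ steps suffice. ∎

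## D Proof of Theorem 3

### D.1 Definitions

Here $\delta=1/d$, and both classes lie in $\mathcal R(1)$. For a state $x$, let $p_i=w_i(x)/(1+w_i(x))$. Let $\mu_x$ be the law of a random set $S$ that contains each $i$ with $a_i(x)>0$ independently with probability $p_i$, and contains no other coordinate. The other coordinates have $w_i\le1/d$, so
$$\mu_x(S)\le e\,q(x^S\mid x). \tag{7}$$

### D.2 Acceptance Probability

**Lemma 4.** There is $\kappa\le C(1+\Lambda)$ such that, for every $x$, the move to $x^S$ has acceptance probability at least $e^{-\kappa}$ with $\mu_x$-probability at least $1/2$.

*Proof.* Put $y=x^S$ and $g=\Delta(y)-\Delta(x)$. The Hastings ratio $r$ satisfies
$$\log r=\tau+\log Z(x)-\log Z(y),\qquad \tau=\tfrac12\big(R(x,y)-R(y,x)\big)=R(x,y)-\tfrac12g^\top(y-x).$$
Let $\ell(t)=\log(1+\delta e^{t/2})$, so that $\log Z=\sum_j\ell(a_j)$. We have $0\le\ell'\le\frac12$ and $0\le\ell''\le\frac1{16}$, and $\ell'(t+h)\le e^{h/2}\ell'(t)$ for $h\ge0$.

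Set $b_j=-a_j(x)$ for $j\in S$ and $b_j=a_j(x)$ otherwise. Then $a_j(y)\le b_j+|g_j|$ and $\ell'(b_j)\le p_j/2$. For $j\in S$, we also have $\ell(a_j(x))-\ell(b_j)\ge p_j-1/d$. Therefore
$$\log r\ge\sum_{j\in S}p_j-1-B,\qquad B=|\tau|+\sum_j\big(\ell(b_j+|g_j|)-\ell(b_j)\big).$$

The sum $\sum_{j\in S}p_j$ has mean $V\ge\|p\|_2^2-1$ and variance at most $V$. With probability at least $3/4$ it is at least $V-2\sqrt V\ge V/2-2$. Also $B\le4\mathbb EB$ with probability at least $3/4$. So with probability at least $1/2$,
$$\log r\ge\tfrac12\|p\|_2^2-\tfrac72-4\mathbb EB. \tag{8}$$
It remains to bound $\mathbb EB$. We use $\mathbb E|S|\le\|p\|_1\le\sqrt d\,\|p\|_2$.

*The class $\mathcal R(L)$.* The $j$-th summand of $B$ is at most $Lp_j+\frac12(|g_j|-L)_+$, and $|\tau|\le L|S|/2$. Lemma 2 gives $\mathbb EB\le\frac52L\|p\|_1$. The right side of (8) is then at least $-\frac72-50L^2d$.

*The class $\mathcal G(L)$.* The $j$-th summand of $B$ is at most $p_j|g_j|/2+g_j^2/32$. Their sum is at most $\frac L2\|p\|_2\sqrt{|S|}+L^2|S|/32$.

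Since $\Delta_i$ does not depend on coordinate $i$, the variable $g_i$ is independent of the event $i\in S$. Hence
$$\mathbb E|g^\top(y-x)|\le\sum_ip_i\,\mathbb E|g_i|\le L\|p\|_2\|p\|_1^{1/2}.$$
The same argument with $\xi_t$ in place of $y$ bounds $\mathbb E|R(x,y)|$ by the same quantity, through (1). Thus
$$\mathbb EB\le2L\|p\|_2\|p\|_1^{1/2}+L^2\|p\|_1/32.$$
Write $\|p\|_2=\zeta L^2\sqrt d$. The right side of (8) is at least
$$-\tfrac72-L^4d\,\big(8\zeta^{3/2}+\zeta/8-\zeta^2/2\big)\ge-\tfrac72-CL^4d.\qquad∎$$

### D.3 States with a Large Normalizing Constant

Let $f$ have mean $0$ and variance $1$ under $\pi$, and write $\mathcal E=\mathcal E_{P_{\alpha^*}}(f)$. Put $M=244\,dC_\pi$, and call $x$ *bad* if $Z(x)\ge M$.

Average the inequality $f(x)^2\le2(f(x)-f(x^S))^2+2f(x^S)^2$ over the event of Lemma 4. By (7),
$$\tfrac12f(x)^2\le2e^{\kappa+1}\sum_yP_{\alpha^*}(x,y)(f(x)-f(y))^2+2\sum_S\mu_x(S)f(x^S)^2. \tag{9}$$
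For $y=x^S$, we have $U(y)-U(x)\ge\sum_{i\in S}a_i(x)-|S|/2$. These gains are positive whenever $\mu_x(S)>0$. So for bad $x$, (7) gives
$$\pi(x)\mu_x(S)\le\frac eM\Big(\frac{\sqrt e}d\Big)^{|S|}\pi(y).$$
For fixed $y$, the right side sums over $S$ to at most $15\pi(y)/M$. Multiplying (9) by $\pi(x)$ and summing over bad states gives
$$\sum_{x\text{ bad}}\pi(x)f(x)^2\le8e^{\kappa+1}\mathcal E+\frac{60}M. \tag{10}$$

### D.4 Comparison with Gibbs Sampling

The Poincaré inequality implies
$$1\le C_\pi\sum_{\{x,y\}:\,|x-y|=1}\min(\pi(x),\pi(y))\,(f(x)-f(y))^2. \tag{11}$$
Consider an edge in direction $i$, labelled so that $Z(x)\ge Z(y)$.

If $Z(x)\le2M^3$, we use the identity
$$\pi(x)P_{\alpha^*}(x,y)=\frac{\sqrt{\pi(x)\pi(y)}}{d\,Z(x)}.$$
These edges contribute at most $2dM^3\mathcal E$ to the sum in (11).

Otherwise $x$ is bad. For $j\ne i$, we have $|a_j(x)-a_j(y)|=|R(y,y^{\{i,j\}})|\le1$. Thus $1+w_j(x)\le(1+w_j(y))^2$, and
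$$Z(x)\le(1+w_i(x))Z(y)^2.$$
If $y$ is not bad, this forces $w_i(x)\ge M$, and so $\pi(x)/\pi(y)=\delta^2/w_i(x)^2\le1/M$. Whether or not $y$ is bad, the edge contributes at most
$$2\sum_{z\in\{x,y\}}\pi(z)f(z)^2\big(\mathbf 1\{z\text{ bad}\}+1/M\big).$$

Each vertex lies on $d$ edges, so (10) and (11) give
$$1\le C_\pi\big(2dM^3+16de^{\kappa+1}\big)\mathcal E+\frac{122\,dC_\pi}M.$$
The last term equals $1/2$. Hence $1/\operatorname{Gap}(P_{\alpha^*})\le C(dC_\pi)^4e^\kappa$, and Theorem 2 completes the proof. ∎

## E Proof of Theorem 4

Take
$$U(x)=\frac{2L}{3\sqrt d}\Big(\frac{pd}4-|x|\Big)_+^{3/2},\qquad H=U(0)=\frac{p^{3/2}Ld}{12}\le\frac{Lpd}8.$$
By Lemma 1, $U$ lies in both classes. Also $|a_i|\le L/2$ everywhere.

Let $\mathsf N(x,y)=\delta^{|x-y|}/(1+\delta)^d$. This symmetric kernel flips each bit with probability $p\le1/2$ and has spectral gap $2p$. By Chernoff's bound, for every $x$,
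$$\sum_{|y|\le pd/2}\mathsf N(x,y)\le e^{-pd/8},\qquad\text{and hence}\qquad\sum_y\mathsf N(x,y)e^{U(y)}\le2. \tag{12}$$

**MANA.** For $y\neq0$, we have $P_\alpha(0,y)\le e^{U(y)-H}q(0\mid y)$. If $|y|>pd/2$, then $U$ vanishes at $y$ and its neighbours, so $e^{U(y)}q(0\mid y)=\mathsf N(0,y)$.

If $|y|\le pd/2$, we use
$$Z(y)\ge(1+\delta e^{-L/4})^d\ge(1+\delta)^de^{-Lpd/4},$$
where the second step is Jensen's inequality. It gives $e^{U(y)}q(0\mid y)\le e^{Lpd/2}\mathsf N(0,y)$.

By (12) and $L\le1/4$, the chain leaves $0$ with probability at most $2e^{-H}$. Since $\pi(0)\le e^H2^{-d}\le1/2$, inequality (3) yields $\operatorname{Gap}(P_\alpha)\le4e^{-H}$.

**The ideal sampler.** Let $\mathcal Z=\sum_xe^{U(x)}$. By (12) and $U\ge0$, we have $\sum_y\mathsf N(x,y)e^{(U(y)-U(x))/2}\le2$ for all $x$. Therefore
$$\pi(x)Q_\alpha(x,y)\ge\frac{\mathsf N(x,y)e^{U(x)/2}}{2\mathcal Z}.$$
For $f$ with $\sum_xf(x)=0$, put
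$$D=\sum_{x,y}\mathsf N(x,y)e^{U(x)/2}(f(x)-f(y))^2\le4\mathcal Z\,\mathcal E_{Q_\alpha}(f).$$
The gap of $\mathsf N$ gives $\sum_xf(x)^2\le D/(4p)$. Average $f(x)^2\le2(f(x)-f(y))^2+2f(y)^2$ over $y\sim\mathsf N(x,\cdot)$ and use (12):
$$\mathcal Z\operatorname{Var}_\pi f\le\sum_xe^{U(x)}f(x)^2\le2e^{H/2}D+4\sum_yf(y)^2\le\frac2pe^{H/2}D.$$
So $\operatorname{Gap}(Q_\alpha)\ge\frac p8e^{-H/2}$. Dividing the two bounds proves the theorem. ∎

## F Proof of Theorem 5

A quadratic energy lies in $\mathcal Q(L)$ exactly when $\|Az\|_2\le L\|z\|_2$ for all $z\in\{0,\pm1\}^d$.

### F.1 Upper Bound

We use two published results.

- **Pietsch factorization** (see Tropp, 2009). For every real matrix $B$, there is a probability vector $\eta$ such that $\|Bv\|_2^2\le2\|B\|_{\infty\to2}^2\sum_i\eta_iv_i^2$ for all $v$.
- **Spectral condition** (Eldan et al., 2022). A law on $\{\pm1\}^n$ proportional to $\exp(\frac12s^\top Ws+h^\top s)$, with $W\succeq0$ and $\|W\|<1$, has Poincaré constant at most $1/(1-\|W\|)$.

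Let $A_S$ be the submatrix of columns in $S$. It satisfies $\|A_S\|_{\infty\to2}\le L\sqrt{|S|}$. At least half of its Pietsch weights are at most $2/|S|$, and the corresponding columns form a matrix of squared operator norm at most $4L^2$.

Apply this $k=\lfloor1/(4L^2)\rfloor$ times, each time to the columns not yet selected. Let $I$ be the selected coordinates and $J$ the rest. Then $\|A_I\|^2\le4kL^2\le1$ and $|J|\le2^{-k}d$.

Given $X_J$, the interaction matrix on $I$ in $\pm1$ variables is $A_{II}/4$. Adding a quarter of the identity leaves the law unchanged and puts the spectrum in $[0,\frac12]$. So the conditional law has Poincaré constant at most $2$ under every external field. Testing with linear functions shows that the covariance matrix of $X_I$ has norm at most $1/2$ under every field.

Changing $X_J$ changes the field by a vector $h$ with $\|h\|_2^2\le L^2|J|$. The KL divergence between the two conditional laws is therefore at most $\|h\|_2^2/4$. By data processing, Lemma 3 applies with $u=L^2|J|/4$.

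The conditional energies on $J$ lie in $\mathcal R(4L/3)$, so Theorem 2 bounds their Poincaré constants by $Ce^{C|J|}$. Altogether $C_\pi\le Ce^{C|J|}$, which proves the upper bound.

### F.2 Lower Bound

Let $k=\lceil6400/L^2\rceil$ and $n=\lfloor4^{-k-1}d\rfloor$. We show that $\operatorname{Gap}(P_G)\le12\exp(-4^{-k-1}d)$. This is trivial if $n=0$, so assume $n\ge1$.

Take disjoint blocks of sizes $n_j=4^jn$ for $1\le j\le k$. Let $v_i=n_j^{-1/2}$ on block $j$ and $v_i=0$ elsewhere, so that $\|v\|_2^2=k$. Define
$$Y(x)=\sum_iv_i\big(x_i-\tfrac12\big),\qquad U=\frac\gamma2Y^2,\qquad\gamma=\frac L{5\sqrt k}.$$
Up to an additive constant, $U$ is quadratic with $A=\gamma(vv^\top-\operatorname{diag}(v_i^2))$. If $z\in\{0,\pm1\}^d$ has $m$ nonzero entries, summing two geometric series gives
$$|v^\top z|\le\sum_j\frac{\min(m,n_j)}{\sqrt{n_j}}\le4\sqrt m.$$
Thus $\|Az\|_2\le\gamma(4\sqrt k+1)\sqrt m\le L\|z\|_2$, and $U\in\mathcal Q(L)$.

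Let $t=4\sqrt n$, so that $tv_i/2\le1$. We use $U\ge tY-t^2/(2\gamma)$, the bound $\log\cosh u\ge u^2/4$ on $[0,1]$, and $\gamma k\ge16$. These give
$$2^{-d}\sum_xe^{U(x)}\ge e^{-t^2/(2\gamma)}\prod_i\cosh(tv_i/2)\ge e^{t^2k/32}=e^{nk/2}.$$
Hence $\pi(|Y|\le\frac12)\le2e^{-nk/2}$. By symmetry, $\frac13\le\pi(Y>0)\le\frac12$. One flip changes $Y$ by at most $1/2$, so the chain can leave $\{Y>0\}$ only from $\{|Y|\le\frac12\}$. By (3),
$$\operatorname{Gap}(P_G)\le12e^{-nk/2}\le12\exp(-4^{-k-1}d).\qquad∎$$
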